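# A Short Proof of the Bounds on the Power-weighted Mean Nearest Neighbor Distance

Claude

*Autonomous unpublished manuscript*

Liitiäinen, Lendasse and Corona bounded the mean α-th power of the k-th nearest neighbor distances of M points in ℝⁿ from above and below. This note gives short, self-contained proofs of their two main theorems. The upper bounds hold for arbitrary points in a compact set, with 0 < α ≤ n, and with α < n for the asymptotic form. They come from one weighted packing inequality, without a cutoff radius or a subsample. The lower bound holds for independent points with a common square-integrable density and every α > 0. It is proved without the Hardy–Littlewood maximal theorem and with a better constant.

Keywords: nearest neighbor distances, packing, boundary effect, order statistics

## 1. Introduction

Let $X_1,\dots,X_M$ be points of $\mathbb R^n$, and fix $1\le p\le\infty$ and $1\le k<M$. We define $d_{i,k}$ as the $k$-th smallest of the numbers $\|X_i-X_j\|_p$, $j\ne i$, so that ties and repeated points are allowed. We write $B_p(x,r)$ for the open ball, $\lambda$ for Lebesgue measure and $V_{n,p}=\lambda(B_p(0,1))$. The quantity to be estimated is

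$$\delta_{M,k,\alpha}=\frac1M\sum_{i=1}^M d_{i,k}^\alpha .$$

Its behavior for large random samples is well understood. For $p=2$ and independent points with a smooth positive density $q$ on a compact convex set $\mathcal C$, Evans *et al.* (2002) showed that

$$M^{\alpha/n}E[d_{i,k}^\alpha]\to V_{n,2}^{-\alpha/n}\frac{\Gamma(k+\alpha/n)}{\Gamma(k)}\int_{\mathcal C}q(x)^{1-\alpha/n}dx. \tag{1.1}$$

Liitiäinen, Lendasse & Corona (2008), cited below as LLC, found bounds valid for each sample size. We prove their main theorem in the following form.

**Theorem 1.1.** *Let $0<\alpha\le n$ and $R>0$, and let $\mathcal C$ be a compact subset of $\{x:\|x\|_p\le R\}$. There are numbers $w_{k/M}$, independent of the points, such that for all $X_1,\dots,X_M\in\mathcal C$*

$$\delta_{M,k,\alpha}\le\Big(\frac{2^nk\,w_{k/M}}{V_{n,p}M}\Big)^{\alpha/n}\le\Big(\frac{(4R)^nk}{M}\Big)^{\alpha/n}. \tag{1.2}$$

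*If $\alpha<n$, then $w_{k/M}\to\lambda(\mathcal C)$ as $k/M\to0$.*

The standing assumption in LLC is $R=\sqrt n/2$, which the cube $[-1/2,1/2]^n$ satisfies when $p\ge2$. In that case, for fixed $k$ and $\alpha<n$, (1.2) reads

$$\delta_{M,k,\alpha}\le\Big(\frac{2^nk}{V_{n,p}M}\Big)^{\alpha/n}+o(M^{-\alpha/n})\le\Big(\frac{n^{n/2}2^nk}{M}\Big)^{\alpha/n},$$

and the rightmost bound also holds for $\alpha=n$. This is Theorem 1.1 of LLC, for every configuration of points. For $p<2$ one takes $R=n^{1/p}/2$, and the first inequality is unchanged.

The geometric input is that the balls $B_p(X_i,d_{i,k}/2)$ overlap at most $k$ times. This fact is due to LLC, and we only shorten its proof. For $k=1$ it is the familiar packing by disjoint balls; see Tewari & Gokhale (2004), Biau & Devroye (2015, ch. 2) and Hardin *et al.* (2022). For $n=p=\alpha=2$ and $k=1$, Pinelis (2019) found the best bound uniform in $M$ for $\sum_i d_{i,1}^2$ in a rectangle, by a different method.

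Our proof departs from LLC after the overlap property. LLC split the distances at a cutoff and apply Jensen's inequality to the short ones. They count the long ones by Chebyshev's inequality, apply their bound again to the resulting subsample, and choose the cutoff using a regularity condition on the boundary. Here all the balls are treated together, by integrating one weight over them. The weight is at most 1, which gives the last bound in (1.2). For $\alpha<n$ it tends to the indicator of $\mathcal C$, which gives the asymptotic bound. It comes from the standard tangent-line proof of Jensen's inequality.

The second result is the lower bound.

**Theorem 1.2.** *Let $X_1,\dots,X_M$ be independent with a common density $q\in L^2(\mathbb R^n)$. For all $\alpha>0$ and $1\le i\le M$,*

$$E[d_{i,k}^\alpha]\ge\frac{n}{n+\alpha}\,\|q\|_2^{-2\alpha/n}V_{n,p}^{-\alpha/n}\frac{\Gamma(k+\alpha/n)\Gamma(M)}{\Gamma(k)\Gamma(M+\alpha/n)}. \tag{1.3}$$

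Theorem 1.2 of LLC has $3^{-\alpha/2}(2\sqrt e)^{-\alpha/n}$ in place of $n/(n+\alpha)$, and is trivial if $\|q\|_2=\infty$. It follows from (1.3), with a factor $3^{\alpha/2}$ to spare, because

$$\frac n{n+\alpha}\ge e^{-\alpha/n}>(2\sqrt e)^{-\alpha/n}.$$

LLC control the mass of a ball at all radii simultaneously, which requires the maximal theorem. We need only its mean at one radius at a time. Related estimates at a fixed query point, under local bounds on the mass of balls, appear in Singh & Póczos (2016) and Gao *et al.* (2026).

## 2. A Weighted Packing Bound

In this section and the next, the assumptions of Theorem 1.1 are in force. Put $B_i=B_p(X_i,d_{i,k}/2)$. Since $d_{i,k}\le2R$, each $B_i$ is contained in $B_p(0,2R)$.

**Lemma 2.1.** *No point lies in $B_i$ for more than $k$ indices $i$.*

*Proof.* Among the balls containing $x$, let $B_i$ have the largest radius. If $x\in B_j$, then

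$$\|X_i-X_j\|_p<\tfrac12d_{i,k}+\tfrac12d_{j,k}\le d_{i,k}.$$

This can hold only for $j=i$ and at most $k-1$ other indices. □

Let $\rho(x)$ be the $l^p$-distance from $x$ to $\mathcal C$. For $u,t>0$ define

$$g(u)=\min\Big\{1,\frac n\alpha u^{\alpha-n}\Big\},\qquad W(t)=\int_{B_p(0,2R)}g\big(2\rho(x)/t\big)\,dx,$$

with $g(0)=1$. The function $g$ is nonincreasing, so $W$ is nondecreasing.

**Theorem 2.2.** *If $t=\delta_{M,k,\alpha}^{1/\alpha}$ is positive, then*

$$t^n\le\frac{2^nk\,W(t)}{V_{n,p}M}. \tag{2.1}$$

*Proof.* For every $u\ge0$,

$$u^ng(u)=\min\Big\{u^n,\frac n\alpha u^\alpha\Big\}\ge1+\frac n\alpha(u^\alpha-1).$$

For the first entry of the minimum this is Bernoulli's inequality, and for the second it says that $n/\alpha\ge1$. Take $u_i=d_{i,k}/t$. The numbers $u_i^\alpha$ have mean 1, so summation gives $\sum_iu_i^ng(u_i)\ge M$.

The ball $B_i$ has volume $V_{n,p}(t/2)^nu_i^n$, and $2\rho(x)/t\le u_i$ for $x\in B_i$. The monotonicity of $g$ and Lemma 2.1 therefore give

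$$MV_{n,p}(t/2)^n\le\sum_{i=1}^M\lambda(B_i)\,g(u_i)\le\sum_{i=1}^M\int_{B_i}g\big(2\rho(x)/t\big)\,dx\le kW(t).\qquad\square$$

## 3. The Boundary Term

It remains to read off both parts of Theorem 1.1 from (2.1).

*Proof of Theorem 1.1.* Set $\tau=4R(k/M)^{1/n}$ and $w_{k/M}=W(\tau)$. Since $g\le1$, we have $W\le V_{n,p}(2R)^n$, which is the second inequality in (1.2). Inserted in (2.1), the same bound gives $t\le\tau$. Hence $W(t)\le w_{k/M}$, and (2.1) becomes the first inequality in (1.2). That inequality is trivial if $t=0$.

If $\alpha<n$, then $g(u)\to0$ as $u\to\infty$. As $\tau\to0$, the function $g(2\rho(x)/\tau)$ equals 1 on $\mathcal C$ and tends to 0 elsewhere, because $\mathcal C$ is closed. Bounded convergence gives $W(\tau)\to\lambda(\mathcal C)$. □

Nothing was assumed about the boundary of $\mathcal C$. Under the regularity condition used by LLC, the same integral also yields a rate; this supplement is not needed for Theorem 1.1. Write $\mathcal C_r=\{x:\rho(x)\le r\}$.

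**Theorem 3.1.** *Fix $k$ and $0<\alpha<n$. Suppose that $\lambda(\mathcal C)>0$ and that, for some $c_1,c_2>0$, we have $\lambda(\mathcal C_r)\le\lambda(\mathcal C)+c_1r$ whenever $0<r\le c_2$. Then, uniformly over configurations in $\mathcal C$,*

$$\delta_{M,k,\alpha}\le\Big(\frac{2^nk\lambda(\mathcal C)}{V_{n,p}M}\Big)^{\alpha/n}+\begin{cases}O(M^{-(\alpha+1)/n}),&\alpha<n-1,\\ O(M^{-1}\log M),&\alpha=n-1,\\ O(M^{-1}),&\alpha>n-1.\end{cases}$$

*Proof.* Put $c=\max\{c_1,V_{n,p}(2R)^n/c_2\}$. For every $r>0$, the part of $B_p(0,2R)$ where $0<\rho\le r$ has volume at most $cr$. Also $\rho<3R$ on this ball. Dividing it into the regions $\rho=0$, $0<\rho\le\tau$ and $2^{j-1}\tau<\rho\le2^j\tau$, we find

$$0\le W(\tau)-\lambda(\mathcal C)\le c\tau+\frac{cn\tau}{\alpha}\sum_{j\ge1:\ 2^j\tau<6R}2^{j(\alpha+1-n)}.$$

In the three cases the right side is $O(\tau)$, $O(\tau\log(1/\tau))$ and $O(\tau^{n-\alpha})$, respectively. Substitute this into (1.2), using $\tau=4R(k/M)^{1/n}$ and $(1+y)^{\alpha/n}\le1+y$ for $y\ge0$. □

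With $\gamma=n-\alpha$, this remainder is $O(M^{-(\alpha+\min\{1,\gamma\})/n})$, apart from the logarithm at $\gamma=1$. The remainder in Theorem 3.1 of LLC has $\gamma/(\gamma+1)$ in place of $\min\{1,\gamma\}$, so the present one is of strictly smaller order.

## 4. A Lower Bound for Independent Samples

### (*a*) *The Mean Mass of a Ball*

We now work under the assumptions of Theorem 1.2. Put $\omega_x(r)=\int_{B_p(x,r)}q(y)\,dy$ and $a=V_{n,p}\|q\|_2^2$.

**Lemma 4.1.** *For every $r>0$, we have $E[\omega_{X_i}(r)]\le ar^n$.*

*Proof.* By Tonelli's theorem and the Cauchy–Schwarz inequality,

$$E[\omega_{X_i}(r)]=\int_{B_p(0,r)}\int_{\mathbb R^n}q(x)q(x+z)\,dx\,dz\le V_{n,p}r^n\|q\|_2^2.\qquad\square$$

### (*b*) *Integration of the Tail*

Let $U$ be the $k$-th smallest of $M-1$ independent uniform variables on $(0,1)$, chosen independently of the sample. Comparison with this order statistic is a classical device. Its density is

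$$\frac{\Gamma(M)}{\Gamma(k)\Gamma(M-k)}u^{k-1}(1-u)^{M-k-1},$$

so Euler's Beta integral gives

$$E[U^{\alpha/n}]=\frac{\Gamma(k+\alpha/n)\Gamma(M)}{\Gamma(k)\Gamma(M+\alpha/n)}. \tag{4.1}$$

*Proof of Theorem 1.2.* Given $X_i$, each of the events $\{d_{i,k}<r\}$ and $\{U<\omega_{X_i}(r)\}$ says that at least $k$ of $M-1$ independent trials succeed, each trial having success probability $\omega_{X_i}(r)$. The two events thus have the same probability. Conditioning now on $U$, and using Markov's inequality with Lemma 4.1, we obtain

$$P(d_{i,k}\ge r)=P\big(\omega_{X_i}(r)\le U\big)\ge E\big[\max\{0,\,1-ar^n/U\}\big].$$

Multiply by $\alpha r^{\alpha-1}$ and integrate over $r>0$:

$$E[d_{i,k}^\alpha]\ge E\int_0^{(U/a)^{1/n}}\alpha r^{\alpha-1}\Big(1-\frac{ar^n}U\Big)dr=\frac n{n+\alpha}\,a^{-\alpha/n}E[U^{\alpha/n}]. \tag{4.2}$$

By (4.1), this is (1.3). □

## 5. Discussion

### (*a*) *Sharpness and Scope*

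Take the unit cube with $p=\infty$ and $k=1$, and place $M=m^n$ points on the grid of spacing $1/(m-1)$. Then

$$\delta_{M,1,\alpha}=(m-1)^{-\alpha}\ge M^{-\alpha/n}+\alpha M^{-(\alpha+1)/n}.$$

As $V_{n,\infty}=2^n$, the leading constant in Theorem 3.1 is attained in this case, and so is the order of the remainder when $\alpha<n-1$. For the uniform density on the cube and $p=2$, (1.1) shows that the lower bound (1.3) is asymptotically $n/(n+\alpha)$ times the true value.

The truncated estimate in Theorem 2.1 of LLC is also covered. Run the proof of Theorem 2.2 with $\min\{d_{i,k},r\}$ in place of $d_{i,k}$. The balls can only shrink, and they now lie in $\mathcal C_{r/2}$. Since $g\le1$, for $0<\alpha\le n$ this gives

$$\frac1M\sum_{i=1}^M\min\{d_{i,k},r\}^\alpha\le\Big(\frac{2^nk\lambda(\mathcal C_{r/2})}{V_{n,p}M}\Big)^{\alpha/n}.$$

LLC also give a variant of their lower bound for conjugate exponents $s,s'$ (their Theorem 4.3). It has the form (1.3) with $\|q\|_s\|q\|_{s'}$ in place of $\|q\|_2^2$, and with $(3^nes^2/(s-1))^{-\alpha/(ns)}$ in place of $n/(n+\alpha)$. For $1<s\le n+2$ it follows from (1.3), because $\|q\|_2^2\le\|q\|_s\|q\|_{s'}$ and $3^nes^2/(s-1)\ge e^{n+2}$. We make no claim about this variant for larger $s$.

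### (*b*) *Dependent Samples*

Theorem 1.1 is deterministic and so applies under any dependence. A version of the lower bound holds for points that are only pairwise independent, with a common density $q\in L^2(\mathbb R^n)$. By Lemma 4.1, the expected number of other points in $B_p(X_i,r)$ is then at most $(M-1)ar^n$. Markov's inequality gives $P(d_{i,k}\ge r)\ge1-(M-1)ar^n/k$. The integral in (4.2), with $k/(M-1)$ in place of $U$, yields

$$E[d_{i,k}^\alpha]\ge\frac n{n+\alpha}\Big(\frac{k}{(M-1)V_{n,p}\|q\|_2^2}\Big)^{\alpha/n}\qquad(\alpha>0).$$
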